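# ON THE EXACT MINIMAX RISK OF LINEAR RECURSIVE DENSITY ESTIMATORS UNDER SEQUENTIAL SAMPLING

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how much accuracy is lost by updating a density estimator recursively when the final sample size is not known in advance. The loss is integrated squared error, and the density lies in a Sobolev ball on $R^p$ of known order and radius. We find the exact asymptotic minimax risk among all recursions $f_n(x)=c_nf_{n-1}(x)+H_n(x,X_n)$ with nonrandom numbers $c_n$ and nonrandom functions $H_n$. It exceeds Pinsker's constant. It is attained by an estimator of Isogai's form with an explicit square-integrable kernel and gain $a^*/n$, where $a^*<1$. If $m$ functions are stored and updated linearly with nonrandom coefficients, the smallest relative excess over Pinsker's constant is of exact order $m^{-3}$.

*Mathematics Subject Classification.* Primary 62G07; secondary 62L12, 62C20.

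*Key words and phrases.* Recursive kernel estimator, random sample size, minimax risk, Pinsker's constant, optimal gain.

## 1. Introduction

Consider independent observations $X_1,X_2,\dots$ from an unknown density $f$ on $R^p$. When sampling may end at any moment, it is convenient to estimate $f$ by a recursion that stores only the current estimate. Such estimators go back to Wolverton and Wagner [12]. Isogai [5], [6] studied the family

$$f_n(x)=\Big(1-\frac an\Big)f_{n-1}(x)+\frac{a}{nh_n^p}K\Big(\frac{x-X_n}{h_n}\Big),\qquad f_0=K,\quad 0<a\le1, \tag{1.1}$$

in which $a=1$ gives the estimator of [12]. He proved the asymptotic normality of $f_{N(t)}(x)$ for random sample sizes such that

$$N(t)/\tau(t)\to\theta\quad\text{in probability}, \tag{1.2}$$

where $\tau(t)\to\infty$ is nonrandom. The positive random variable $\theta$ is discrete in [5] and arbitrary in [6].

The generality of $\theta$ raises a question of efficiency. If $\theta$ is a known constant, recursion costs nothing, because one can fix the final bandwidth at the outset and keep a running average. If $\theta$ may lie anywhere in an interval, each observation must be smoothed before the right bandwidth is known. How much must then be lost? Is the form (1.1) the best one, and with which $a$ and $K$?

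The closest earlier results are those of Hall and Patil [4] and of Mokkadem, Pelletier and Slaoui [8]. They compare recursive and nonrecursive estimators for a fixed kernel and a fixed smooth density, and [4] also introduces more efficient on-line estimators. In [8] the gains and bandwidths are regularly varying, and the gain $1/n$ minimizes the mean integrated squared error. Comte and Marie [1] treat rates of convergence and bandwidth selection for that gain. Without the requirement of recursion, exact minimax constants are known from Pinsker [9], Efromovich and Pinsker [2], Golubev [3] and Schipper [10]. We know of no earlier exact minimax constant for the class of recursive estimators.

Our purpose is to find this constant. The competing gains may be irregular, and the competing kernels may change arbitrarily with $n$ and need not be translation invariant. The form (1.1) turns out to be optimal, but with $a<1$. We also determine how fast the loss decreases when more memory is allowed. Section 2 states the results and Section 3 contains the proofs.

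## 2. Main Results

Write $\|\cdot\|$ for the $L^2$ norm and $\hat f(\omega)=\int e^{-i\omega\cdot x}f(x)dx$. Fix $s>0$ and $L>0$. Let $\mathfrak W$ be the class of densities on $R^p$ with

$$(2\pi)^{-p}\int|\omega|^{2s}|\hat f(\omega)|^2d\omega\le L .$$

Let $\nu$ be $(2\pi)^{-p}$ times the volume of the unit ball, and set

$$r=\frac p{2s+p},\qquad b=\frac s{2s+p},\qquad R_\infty=\Big(\frac Lr\Big)^r\Big(\nu\,\frac{1-r}{1+r}\Big)^{2b}.$$

Note that $r+2b=1$. For an estimator $f_n$ put

$$\mathcal E_n=n^{2b}\sup_{f\in\mathfrak W}E_f\|f_n-f\|^2 .$$

The number $R_\infty$ is Pinsker's constant, the smallest limit of $\mathcal E_n$ for linear estimators. For $p=1$ and integer $s$ it is known to be the minimax constant among all estimators ([3], [10]); we shall not use this fact.

**Definition 1.** A sequence $\{f_n\}$ is a *recursion of order $m$* if $f_n$ is the first coordinate of an $R^m$-valued function $Z_n$ satisfying

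$$Z_n(x)=C_nZ_{n-1}(x)+H_n(x,X_n). \tag{2.1}$$

Here the $C_n$ are nonrandom real $m\times m$ matrices not depending on $x$, and $Z_0$ is nonrandom and square integrable. The $H_n$ are nonrandom Borel functions with $E_f\|H_n(\cdot,X_1)\|^2<\infty$ for all $f\in\mathfrak W$.

**Definition 2.** The *sequential risk* of $\{f_n\}$ is

$$\mathcal R=\lim_{t\to\infty}\ \sup_{f\in\mathfrak W}\ \sup_{N\ge t}E_f\big[N^{2b}\|f_N-f\|^2\big],$$

where $N$ ranges over all integer-valued random variables not less than $t$. The infimum of $\mathcal R$ over recursions of order $m$ is denoted by $R_m$.

For $b<a\le1$ put

$$z=\frac{a+r}{a+r+b},\qquad \rho(a)=\frac{(a+r)^2}{2a+r-1}\,z^{p/s}.$$

Define a kernel and bandwidths by

$$\hat K(\omega)=\begin{cases}1-(1-b/a)|\omega|^s,&|\omega|^s\le z,\\[2pt] \{1-(1-b/a)z\}\,(z/|\omega|^s)^{(a+r)/b},&|\omega|^s>z,\end{cases} \tag{2.2}$$

$$h_n=\Big\{\frac{r(1-r)\,\nu\,\rho(a)}{(1+r)Ln}\Big\}^{1/(2s+p)}. \tag{2.3}$$

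This $K$ is real, bounded, continuous and square integrable. As with Pinsker's kernel, we do not require it to be nonnegative or integrable.

The first theorem solves the problem for a given gain.

**Theorem 1.** *Let $b<a\le1$. The estimator (1.1) with (2.2) and (2.3) has $\mathcal R=\rho(a)^{2b}R_\infty$. No recursion of order one with $C_n=1-a/n$ has a smaller sequential risk.*

Our main theorem allows all sequences $C_n$.

**Theorem 2.** *The function $\rho$ has the unique minimizer*

$$a^*=\frac{1-3r+\sqrt{(1+r)(9+r)}}4\in(b,1),$$

*and*

$$R_1=\rho(a^*)^{2b}R_\infty>R_\infty .$$

*Moreover, for every $R<R_1$ there are $\Theta$ and $t_0$ such that every recursion of order one satisfies $\max_{t\le n\le\Theta t}\mathcal E_n>R$ for all integers $t\ge t_0$.*

**Example.** For $s=2$ the rounded values are as follows.

| $p$ | $a^*$ | $R_1/R_\infty$ | best ratio with $a=1$ |
|---|---|---|---|
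| 1 | 0.931 | 1.028 | 1.031 |
| 2 | 0.882 | 1.037 | 1.044 |
| 4 | 0.819 | 1.039 | 1.050 |

**Theorem 3.** *There are positive constants $c$ and $C$, depending only on $s/p$, such that*

$$cm^{-3}\le R_m/R_\infty-1\le Cm^{-3}\qquad\text{for all }m\ge1 .$$

*Moreover, for every $\Theta>1$ there is $c_\Theta>0$ with the following property. For each $m$ there is $t_0$ such that every recursion of order $m$ satisfies $\max_{t\le n\le\Theta t}\mathcal E_n>(1+c_\Theta m^{-3})R_\infty$ for all integers $t\ge t_0$.*

**Remark 1.** The upper bounds hold for arbitrary random sample sizes, while the lower bounds use only nonrandom ones. Hence the results are the same if $N$ is restricted to stopping rules. Since $t_0$ does not depend on the recursion, the lower bounds also apply to a statistician who knows $\tau(t)$ in (1.2) and knows only that $1\le\theta\le\Theta$.

If $\theta$ has finitely many known values, one running average for each value attains $R_\infty$ at the corresponding sample sizes. By Theorem 3, no recursion of finite order does so for an interval of values.

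**Remark 2.** The constants $s$ and $L$ are assumed known. Gains depending on $x$ or on the data are not covered. For $m\ge2$ we determine only the order of $R_m-R_\infty$.

## 3. Proofs of Theorems

Throughout, $[x]$ is the integer part of $x$, and $c$, $C$ are positive constants that may change from line to line. Set

$$\alpha=s/p=b/r,\qquad v(\omega)=\nu|\omega|^p,\qquad Q=L\nu^{2\alpha}.$$

Then $\mathfrak W$ is defined by $(2\pi)^{-p}\int v(\omega)^{2\alpha}|\hat f|^2d\omega\le Q$. Since $|\hat f|\le1$, the norm $\|f\|$ is bounded on $\mathfrak W$.

The map $v$ carries $(2\pi)^{-p}d\omega$ to Lebesgue measure on $(0,\infty)$. Thus, for $k$ in the real space $\mathcal H=L^2(0,\infty)$, the kernel with Fourier transform $k(v(\omega))$ has norm $\|k\|$. We call $k$ its *filter*.

For $S>0$ put

$$M=(2\alpha Q/S)^r,\qquad M_n=Mn^r,\qquad R(S)=SM+QM^{-2\alpha}.$$

Also put $\chi(u)=(1-u^\alpha)_+$ and $q=\|\chi\|^2=(1-r)^2/(1+r)$. Direct calculation gives

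$$SM=(1-r)R(S),\qquad QM^{-2\alpha}=rR(S),\qquad R(S)=(S/q)^{2b}R_\infty, \tag{3.1}$$

$$\int u^\alpha\chi=r\int\chi,\qquad (1-r)\int\chi=q. \tag{3.2}$$

With $S=q$, the ordinary kernel estimator with filter $\chi(v/M_n)$ has integrated variance at most $qM_n/n$ and integrated squared bias at most $QM_n^{-2\alpha}$. Hence it satisfies $\mathcal E_n\le R_\infty$.

Define

$$D\psi=-r(u\psi'+\psi/2)$$

for locally absolutely continuous $\psi\in\mathcal H$ with $u\psi'\in\mathcal H$. This operator generates a unitary group of dilations, so it is skew-adjoint. With $\mu_n=(n/(n-1))^r$, the unitary operators $T_n\psi(u)=\mu_n^{-1/2}\psi(u/\mu_n)$ converge strongly to the identity. For $\psi$ in the domain of $D$,

$$T_n\psi=\psi+n^{-1}D\psi+o(n^{-1})\quad\text{in }\mathcal H. \tag{3.3}$$

For $b<a\le1$ let $y=a+r/2$ and $u_0=z^{1/\alpha}$, and define

$$\lambda(u)=\begin{cases}1-u^\alpha,&u\le u_0,\\ (1-z)(u/u_0)^{-(a+r)/r},&u>u_0,\end{cases}$$

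$$k=(y+D)\lambda=a\lambda-ru\lambda',\qquad w=(y-D)k,\qquad J=\|k\|^2 .$$

**Lemma 1.** (i) *We have $\chi\le\lambda\le1$, and the kernel (2.2) satisfies $\hat K(\omega)=k(|\omega|^p)/a$. The function $w$ is nonnegative, bounded and of bounded support, and*

$$\int u^\alpha w=r\int w,\qquad (1-r)\int w=J=(2y-1)\,q\rho(a). \tag{3.4}$$

(ii) *The unique minimizer of $\rho$ is $a^*\in(b,1)$, and $1<\rho(a^*)<4/3$. For $a=a^*$ and $S=q\rho(a^*)$,*

$$1<y\le9/8,\qquad \|\lambda\|^2=S/y,\qquad \|D\lambda\|^2=(y-1)S. \tag{3.5}$$

**Proof.** (i) Since $bz=(a+r)(1-z)$, the function $\lambda$ is continuously differentiable on $(0,\infty)$. It is positive, decreasing and convex in $u^\alpha$, so $\chi\le\lambda\le1$. We have $k=a-(a-b)u^\alpha$ for $u\le u_0$ and $k=(2a+r)\lambda$ for $u>u_0$. This gives (2.2) and shows that $k$ is in the domain of $D$. Further,

$$w=(a+r)k+ruk'=(a+r)\{a-(a-b)u^\alpha/z\}\,I(u<u_0)\ge0 .$$

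From $\int_0^{u_0}(u^\alpha/z)^idu=u_0r/(r+ib)$ we obtain

$$\int w=\frac{(a+r)^2u_0b}{r+b},\qquad \int u^\alpha w=r\int w .$$

Since $J=\langle\lambda,w\rangle=\int(1-u^\alpha)w$, (3.4) follows.

(ii) With $x=a+r$ and $d=(1+r)/2$,

$$(\log\rho)'(a)=\frac{x^2-dx-d}{x(x-d)(x+b)} .$$

The numerator is negative at $x=d$ and positive at $x=2d$, and its positive root is $a^*+r$. This proves the assertion about the minimizer. By (3.4),

$$q\rho(a)=\frac{y^2\|\lambda\|^2+\|D\lambda\|^2}{2y-1}\ge\|\lambda\|^2>q .$$

For $a=1$ we have $z\le e^{-b/2}$, so $\rho(a^*)\le\rho(1)\le(1+r)e^{-r/2}<4/3$.

Now take $a=a^*$. Then

$$y-1=\frac{\sqrt{(3+r)^2+4r}-(3+r)}4,$$

which is positive and at most $r/(6+2r)\le1/8$. Let $\tilde y,\tilde k,\tilde w$ correspond to another gain $\tilde a$. Since $\lambda\ge1-u^\alpha$,

$$\langle(\tilde y+D)\lambda,\tilde k\rangle=\langle\lambda,\tilde w\rangle\ge\|\tilde k\|^2 .$$

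The Cauchy–Schwarz inequality therefore gives

$$\frac{\tilde y^2\|\lambda\|^2+\|D\lambda\|^2}{2\tilde y-1}\ge q\rho(\tilde a)\ge S,$$

with equality at $\tilde y=y$. The derivative of the left side vanishes there, so $y\|\lambda\|^2=S$. The equality itself then gives the last formula of (3.5). ∎

The next lemma takes care of random sample sizes. We use the following case of Theorem 1.1 of Klein and Rio [7]. Let $Y$ be a finite sum of independent centered random elements of a separable Hilbert space, each of norm at most $U$. If $\operatorname{Var}\langle g,Y\rangle\le\sigma^2$ for all unit vectors $g$, then for $x>0$

$$P\{\|Y\|\ge E\|Y\|+x\}\le\exp\Big\{-\frac{x^2}{2\sigma^2+4UE\|Y\|+3Ux}\Big\}. \tag{3.6}$$

**Lemma 2.** *Let $f_n=f_{n0}+\sum_{j\le n}K_{nj}(\cdot-X_j)$ with nonrandom square-integrable $f_{n0}$ and $K_{nj}$. Assume that $\limsup\mathcal E_n\le R<\infty$ and that, for some $\gamma>0$,*

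$$\max_j\|K_{nj}\|=O(n^{-b-\gamma}),\qquad \sum_j\|K_{nj}\|\,\|\hat K_{nj}\|_\infty=O(n^{-2b-\gamma}). \tag{3.7}$$

*Then $\mathcal R\le R$.*

**Proof.** Put $Y_n=n^b(f_n-E_ff_n)$ and $A_n=n^b(E_ff_n-f)$. Both $E_f\|Y_n\|^2$ and $\|A_n\|$ are bounded uniformly in $n$ and $f$.

For a unit vector $g$, the function $G(x)=\langle g,K_{nj}(\cdot-x)\rangle$ satisfies $\|G\|_\infty\le\|K_{nj}\|$ and $\|G\|\le\|\hat K_{nj}\|_\infty$. Hence

$$E_fG(X_j)^2\le\|f\|\,\|K_{nj}\|\,\|\hat K_{nj}\|_\infty .$$

Thus (3.6) applies to $Y_n$ with $U$ and $\sigma^2$ both $O(n^{-\gamma})$. By (3.6) and Bernstein's inequality, each of the events

$$\|Y_n\|\ge E_f\|Y_n\|+x,\qquad \langle A_n,Y_n\rangle\ge x$$

has probability at most $\exp\{-cn^\gamma x^2/(1+x)\}$. Outside them, $\|A_n+Y_n\|^2\le\mathcal E_n+C(x+x^2)$. Integrating in $x$, we get for every $\varepsilon>0$

$$\sum_n\ \sup_{f\in\mathfrak W}E_f\big(n^{2b}\|f_n-f\|^2-R-\varepsilon\big)_+<\infty .$$

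For any $N\ge t$, the expectation in Definition 2 is at most $R+\varepsilon$ plus the part of this series with $n\ge t$. ∎

We turn to the tools for the lower bounds. Every recursion is a linear estimator

$$f_n=f_{n0}+\sum_{j\le n}H_{nj}(\cdot,X_j). \tag{3.8}$$

The following lemma replaces the functions $H_{nj}$ by filters. As is usual in proofs of Pinsker's bound, we perturb a nearly flat density by high frequencies.

**Lemma 3.** *For each $\varepsilon\in(0,1/2)$ there are a number $v_0$ and a linear map into $\mathcal H$, defined on the real functions $H$ allowed in Definition 1, with the following property. For any estimator (3.8), let $k_{nj}$ be the image of $H_{nj}$ and put*

$$V_n=\sum_j\|k_{nj}\|^2,\qquad B_n=\sup_{v\ge v_0}v^{-\alpha}\Big|1-\sum_jk_{nj}(v)\Big| .$$

*Then $\mathcal E_n\ge(1-2\varepsilon)n^{2b}(V_n+QB_n^2)$.*

**Proof.** Choose a density $g$ whose Fourier transform is supported in the unit ball and such that

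$$\int g^3\le(1+\varepsilon)\|g\|^4,\qquad (2\pi)^{-p}\int|\omega|^{2s}|\hat g|^2\le\varepsilon L .$$

To obtain it, convolve the uniform density on a cube with a sufficiently concentrated density having compactly supported Fourier transform. Then dilate by a large factor, which preserves the first inequality.

Given $H$, put $H^0(x,x')=H(x,x')-E_gH(x,X_1)$ and

$$A(x)=\|g\|^{-2}\int H^0(x+x',x')\,g(x+x')\,g(x')\,dx' .$$

This function is integrable. By the Cauchy–Schwarz inequality and the bound $\int g(x+x')^2g(x')dx'\le\int g^3$,

$$\|A\|^2\le(1+\varepsilon)E_g\|H^0(\cdot,X_1)\|^2. \tag{3.9}$$

Define the image of $H$ at $v$ to be the average of $\hat A$ over the sphere $v(\omega)=v$. It is real and has norm at most $\|A\|$.

For $|\omega|>2$ define $e>0$ by $\frac12e^2\|g\|^2(|\omega|+1)^{2s}=(1-\varepsilon)L$. Choose $v_0$ so large that $v(\omega)\ge v_0$ implies $|\omega|>2$, $e\le\varepsilon$ and

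$$\tfrac12e^2\|g\|^2\ge(1-2\varepsilon)Q\,v(\omega)^{-2\alpha}.$$

For such $\omega$, each function $g(x)\{1+e\cos(\omega\cdot x+\varphi)\}$ is a density. It belongs to $\mathfrak W$, because the three parts of its Fourier transform have disjoint supports. It is at least $(1-\varepsilon)g$, so by (3.9) the integrated variance of $f_n$ under it is at least $(1-2\varepsilon)V_n$.

The bias under this density is the bias under $g$ plus $e\operatorname{Re}\{\exp(i\varphi)\Delta\}$, where

$$\Delta(x)=\sum_j\int H_{nj}^0(x,x')g(x')\exp(i\omega\cdot x')dx'-g(x)\exp(i\omega\cdot x).$$

Averaged over $\varphi\in[0,2\pi]$, the integrated squared bias is therefore at least $\frac12e^2\|\Delta\|^2$. Taking the inner product with $g(x)\exp(i\omega\cdot x)$ gives

$$\|\Delta\|\ge\|g\|\,\Big|1-\sum_j\hat A_{nj}(\omega)\Big|,$$

where $A_{nj}$ corresponds to $H_{nj}$. The lemma follows on taking the supremum over $\omega$. ∎

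Given $S$, we rescale these filters by setting

$$\kappa_{nj}(u)=nk_{nj}(M_nu),\qquad \ell_n=\frac1n\sum_j\kappa_{nj},\qquad S\sigma_n^2=\frac1n\sum_j\|\kappa_{nj}\|^2,\quad\sigma_n\ge0 .$$

In all the lower bounds, the terms $O(\cdot)$ and $o(\cdot)$ are uniform over the estimators that satisfy the stated risk bound.

**Lemma 4.** *Let $S>0$, $|\delta|<1$ and $R<(1+\delta)R(S)$. Choose $\varepsilon$ in Lemma 3 so that $R\le(1-2\varepsilon)(1+\delta)R(S)$. If $\mathcal E_n\le R$, then $\|\ell_n\|^2\le S\sigma_n^2\le2S/(1-r)$ and*

$$2\langle\ell_n,w\rangle\ge J(1+\sigma_n^2)-\delta\int w-o(1), \tag{3.10}$$

$$2\langle\ell_n,\chi\rangle\ge q(1+\sigma_n^2)-\delta\int\chi-o(1). \tag{3.11}$$

**Proof.** Put $\eta_n=B_nM_n^\alpha$. Lemma 3 and (3.1) give

$$(1-r)\sigma_n^2+r\eta_n^2\le1+\delta .$$

Together with Jensen's inequality, this proves the first assertion.

We have $\ell_n(u)\ge1-\eta_nu^\alpha$ for $u\ge v_0/M_n$. The interval $(0,v_0/M_n)$ contributes $o(1)$ to the inner products, since $\|\ell_n\|$ and $\eta_n$ are bounded. By (3.2) and (3.4), for $\psi=w$ or $\psi=\chi$,

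$$\langle\ell_n,\psi\rangle\ge(1-r\eta_n)\int\psi-o(1).$$

Finally, $2(1-r\eta_n)\ge2-r-r\eta_n^2\ge(1-r)(1+\sigma_n^2)-\delta$. ∎

The last lemma is the inequality that controls arbitrary gains.

**Lemma 5.** *Let $1<y\le9/8$, and let $\zeta_*,\phi\in\mathcal H$ be orthogonal with $\|\zeta_*\|^2=1/y$ and $\|\phi\|^2=y-1$. For $3/4\le\|\zeta\|^2\le1$ put*

$$\psi=y\zeta+\phi,\qquad W=\langle\zeta,\psi\rangle,\qquad G(\zeta)=\frac{\|\psi\|^2-W^2}{2W}.$$

*Then $W\ge1/3$ and $G(\zeta)+y^2\langle\zeta,\zeta_*\rangle\le2y-1$.*

**Proof.** Put $e=y-1$, $x=y\|\zeta\|^2-1$ and $F=\langle\zeta,\phi\rangle$. Then $-1/4\le x\le e$ and $|F|\le8^{-1/2}$, so $W=1+x+F\ge1/3$.

Bessel's inequality gives $y^2\langle\zeta,\zeta_*\rangle^2\le1+x-yF^2/e$. Using $1+x\le y$, we obtain

$$2y^2\langle\zeta,\zeta_*\rangle\le2y\sqrt{1+x}-\frac{F^2}e\le y(2+x)-\frac{x^2}4-\frac{F^2}e .$$

Since $\|\psi\|^2=2y-1+yx+2yF$, we also have the identity

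$$2G(\zeta)+y(2+x)-2(2y-1)=\frac{(x+F)(ex-F)}W .$$

It remains to show that the right side is at most $x^2/4+F^2/e$.

We may suppose that it is positive. Then $F$ lies between $-x$ and $ex$, so $W\ge\min(1,1+yx)>0.7$. Consequently

$$\frac{(x+F)(ex-F)}W\le\frac{ex^2+|xF|}W\le\frac{F^2}e+ex^2\Big(\frac1W+\frac1{4W^2}\Big)\le\frac{F^2}e+2ex^2 .$$

As $e\le1/8$, the proof is complete. ∎

We can now prove the theorems. For the first two lower bounds we construct a bounded quantity that would decrease by at least $c/n$ at step $n$ if the risk stayed too small. This is the method of storage functions in control theory (Willems [11]).

**Proof of Theorem 1.** Take $S=q\rho(a)$, so that $R(S)=\rho(a)^{2b}R_\infty$.

*Upper bound.* Formula (2.3) says that $h_j^p=\nu/M_j$. Thus $h_j^{-p}K(\cdot/h_j)$ has filter $k(v/M_j)/a$. Its weight in $f_n$ is $(a/j)\beta_{jn}$, where $\beta_{jn}=\prod_{i=j+1}^n(1-a/i)$. These weights and $\beta_{0n}$ add up to one. We have

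$$\beta_{0n}=O(n^{-a}),\qquad\beta_{jn}\le C(j/n)^a,\qquad \beta_{jn}\sim(j/n)^a\quad(n\ge j\to\infty).$$

The integrated variance is therefore at most

$$\sum_{j\le n}j^{-2}\beta_{jn}^2M_jJ\sim\frac{JM}{2a+r-1}\,n^{-2b}=SMn^{-2b}.$$

Put $g(u)=(a-k(u))u^{-\alpha}$. This function is bounded and uniformly continuous in $\log u$. With $u=v(\omega)/M_n$, the Fourier transform of the bias is

$$\beta_{0n}(\hat K-\hat f)-u^\alpha\hat f\,\sum_{j\le n}j^{-1}\beta_{jn}(j/n)^{-b}g\big(u(j/n)^{-r}\big).$$

Since $a>b$, the first term has norm $o(n^{-b})$, and the sum converges uniformly in $u$ to

$$\int_0^1x^{a-b-1}g(ux^{-r})\,dx=\frac{1-\lambda(u)}{u^\alpha}\in[0,1].$$

Here we used that $x^{a-1}k(ux^{-r})$ is the derivative of $x^a\lambda(ux^{-r})$. Hence the integrated squared bias is at most $(1+o(1))QM_n^{-2\alpha}$, uniformly on $\mathfrak W$. Thus $\limsup\mathcal E_n\le R(S)$.

The summands of $f_n$ satisfy $\|K_{nj}\|\le Cj^{a-1+r/2}n^{-a}$ and $\|\hat K_{nj}\|_\infty\le Cj^{a-1}n^{-a}$. These bounds imply (3.7), because $a>b$. Lemma 2 gives $\mathcal R\le R(S)$.

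*Lower bound.* Let $R<R(S)$, and suppose that a recursion of order one has $\mathcal E_n\le R$ for $t\le n\le\Theta t$. Apply Lemma 4 with some $\delta<0$.

For $j<n$ we have $H_{nj}=C_nH_{n-1,j}$, and so $k_{nj}=C_nk_{n-1,j}$. With $e_n=C_n\mu_n^{-1/2}$ this gives

$$\ell_n=e_nT_n^{-1}\ell_{n-1}+\frac{\kappa_{nn}}n,\qquad \frac{S\sigma_n^2}n=e_n^2\,\frac{S\sigma_{n-1}^2}{n-1}+\frac{\|\kappa_{nn}\|^2}{n^2}. \tag{3.12}$$

If $C_n=1-a/n$, then $e_n=1-y/n+O(n^{-2})$. Put $\Phi_n=2\langle\ell_n,k\rangle-S\sigma_n^2$. By (3.3), (3.12) and $(2y-1)S=J$, for $t<n\le\Theta t$,

$$\begin{aligned}n(\Phi_n-\Phi_{n-1})&=2\langle\kappa_{nn},k\rangle-\|\kappa_{nn}\|^2-2\langle\ell_{n-1},w\rangle+J\sigma_{n-1}^2+o(1)\\&\le J(1+\sigma_{n-1}^2)-2\langle\ell_{n-1},w\rangle+o(1).\end{aligned}$$

By (3.10) this is at most $\delta\int w+o(1)$. Hence $\Phi_{[\Theta t]}-\Phi_t\le-c\log\Theta$ for large $t$. But Lemma 4 bounds $|\Phi_n|$ independently of $\Theta$, which is a contradiction for large $\Theta$. Therefore $\mathcal R\ge\limsup\mathcal E_n\ge R(S)$. ∎

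**Proof of Theorem 2.** By Lemma 1 and Theorem 1, it suffices to prove the last assertion. Take $a=a^*$, $S=q\rho(a^*)$ and $R<R(S)$. Suppose that a recursion of order one has $\mathcal E_n\le R$ for $t\le n\le\Theta t$, where $t$ is large. Apply Lemma 4 with some $\delta<0$.

By (3.10), $\ell_n\ne0$, so $\sigma_n>0$. Set

$$\zeta_n=\frac{\ell_n}{\sigma_n\sqrt S},\qquad \zeta_*=\frac\lambda{\sqrt S},\qquad \phi=D\zeta_* .$$

By (3.5) and skew-adjointness, $\zeta_*$ and $\phi$ satisfy the assumptions of Lemma 5. Also $\phi=(k-y\lambda)/\sqrt S$ is in the domain of $D$, and

$$D\phi=y^2\zeta_*-w/\sqrt S .$$

Use $1+\sigma_n^2\ge2\sigma_n$ in (3.10) and (3.11). Since $\delta<0$ and $\sigma_n$ is bounded, we get

$$\langle\zeta_n,w\rangle/\sqrt S\ge2y-1+c_0,\qquad 1\ge\|\zeta_n\|^2\ge q/S>3/4, \tag{3.13}$$

where $c_0>0$ does not depend on $\Theta$, $t$ or the recursion. Lemma 5 now yields

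$$G(\zeta_n)+\langle\zeta_n,D\phi\rangle\le-c_0\qquad(t\le n\le\Theta t). \tag{3.14}$$

Next we eliminate the gain. Let $t<n\le\Theta t$ and put $\bar\zeta=T_n^{-1}\zeta_{n-1}$. The relations (3.12) hold for arbitrary $C_n$. Dividing the first by $(S\sigma_n^2/n)^{1/2}$ and using the second, we find a number $d$ and a vector $\xi$ such that

$$\sqrt n\,\zeta_n=d\sqrt{n-1}\,\bar\zeta+\xi,\qquad d^2+\|\xi\|^2=1. \tag{3.15}$$

By (3.13), both $\langle\zeta_n,w\rangle$ and $\langle\bar\zeta,w\rangle=\langle\zeta_{n-1},w\rangle+o(1)$ are bounded below by a positive constant. Taking the inner product of (3.15) with $w$ shows that $d>0$ for large $t$.

Let $\psi=y\zeta_n+\phi$ and $W=\langle\zeta_n,\psi\rangle$, so that $\|\psi\|\le2$ and $W\ge1/3$. Take the inner product of (3.15) with $\psi$. It follows that $\langle\bar\zeta,\psi\rangle>0$ and, by the Cauchy–Schwarz inequality,

$$nW^2\le(n-1)\langle\bar\zeta,\psi\rangle^2+\|\psi\|^2 .$$

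Taking square roots gives

$$\langle\zeta_n-\bar\zeta,\psi\rangle\le n^{-1}G(\zeta_n)+O(n^{-2}). \tag{3.16}$$

Consider the convex function

$$\Psi(\zeta)=\tfrac y2\|\zeta\|^2+\langle\zeta,\phi\rangle .$$

Its gradient at $\zeta_n$ is $\psi$, so $\Psi(\zeta_n)-\Psi(\bar\zeta)$ is at most the left side of (3.16). Since $T_n$ is unitary, (3.3) gives

$$\Psi(\bar\zeta)-\Psi(\zeta_{n-1})=n^{-1}\langle\zeta_{n-1},D\phi\rangle+o(n^{-1}).$$

Combining these facts with (3.14) at $n-1$, we obtain

$$\Psi(\zeta_n)-\Psi(\zeta_{n-1})\le n^{-1}\{G(\zeta_n)-G(\zeta_{n-1})-c_0+o(1)\}.$$

Sum over $t<n\le\Theta t$. The values $G(\zeta_n)$ are bounded, so by summation by parts they contribute $O(1/t)$. Since $|\Psi|\le1$ on the unit ball,

$$-2\le-c_0\log\Theta+o(1)\qquad(t\to\infty).$$

For $\Theta=\exp(3/c_0)$ this is false once $t$ exceeds a bound that does not depend on the recursion. ∎

**Proof of Theorem 3.** Here we take $S=q$, so that $R(S)=R_\infty$.

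*Lower bound.* We may assume $\Theta\le2$. Let $0<\delta<1$, and suppose that a recursion of order $m$ has $\mathcal E_n\le(1+\delta/2)R_\infty$ for $t\le n\le\Theta t$. By (3.11),

$$\frac1n\sum_{j\le n}\|\kappa_{nj}-\chi\|^2=q\sigma_n^2-2\langle\ell_n,\chi\rangle+q\le\delta\int\chi+o(1).$$

(The same computation with $\delta<0$ confirms that no linear estimator improves on $R_\infty$.) Keep only the terms $j\le t$ and apply Jensen's inequality. This gives

$$\Big\|\frac1t\sum_{j\le t}\kappa_{nj}-\chi\Big\|^2\le2\delta+o(1). \tag{3.17}$$

By (2.1), $\sum_{j\le t}H_{nj}$ is the first coordinate of

$$C_n\cdots C_{t+1}\sum_{j\le t}C_t\cdots C_{j+1}H_j .$$

Hence the filters $\sum_{j\le t}k_{nj}$, $n\ge t$, all lie in one subspace of dimension at most $m$.

Rewrite (3.17) in the common variable $u=v/M_t$. It shows that there is a subspace $\mathcal V\subset\mathcal H$, of dimension at most $m$, such that

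$$\operatorname{dist}\big((x-u^\alpha)_+,\mathcal V\big)^2\le C\delta+o(1)$$

for $x=(n/t)^b$. By continuity in $x$, this holds uniformly for $1\le x\le\Theta^b$.

Put $\Delta=(\Theta^b-1)/(4m)$ and $x_i=1+i\Delta$. For $i=1,3,\dots,4m-1$ consider

$$(x_{i+1}-u^\alpha)_+-2(x_i-u^\alpha)_++(x_{i-1}-u^\alpha)_+ .$$

These $2m$ functions are orthogonal, because their supports do not overlap. Each has squared norm at least $c\Delta^3$ and squared distance at most $C\delta+o(1)$ from $\mathcal V$.

After normalization, the squared norms of their projections on $\mathcal V$ add up to at most $m$. So for one of them the squared distance from $\mathcal V$ is at least half its squared norm. Thus $c\Delta^3\le C\delta+o(1)$. This fails for large $t$ if $\delta=2c_\Theta m^{-3}$ with $c_\Theta$ small enough. Both lower bounds follow.

*Upper bound.* Put $\vartheta_n=M_n^{-\alpha}$ and $\chi_\vartheta(v)=(1-\vartheta v^\alpha)_+$. Call $\{n:2^{l-1}\le n<2^l\}$ the $l$th *epoch*. For $n$ in this epoch, $\vartheta_n$ lies in $I_l=[\vartheta_{2^l},\vartheta_{2^{l-1}}]$.

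Fix an integer $g\ge1$. For $0\le i\le3g$, divide $I_l$ into $N_i=2^{g-[i/4]}$ equal intervals. Let $\chi_\vartheta^{l,i}$ be the piecewise linear interpolant of $\vartheta\mapsto\chi_\vartheta$ on this grid, and let $K_\vartheta^{l,i}$ be the kernel with this filter. By convexity in $\vartheta$,

$$\chi_\vartheta\le\chi_\vartheta^{l,i}\le1. \tag{3.18}$$

If $\vartheta'\le\vartheta\le\vartheta''$ are adjacent grid points, the two filters differ only where $1/\vartheta''<v^\alpha<1/\vartheta'$. This interval has length $O(\vartheta^{-1/\alpha}/N_i)$, and both filters are $O(1/N_i)$ on it. Hence

$$\|\chi_\vartheta^{l,i}\|^2\le(1+CN_i^{-3})\|\chi_\vartheta\|^2. \tag{3.19}$$

During the epochs $l-3g,\dots,l$ we keep the sum

$$F_l(\vartheta,x)=\sum_{i=0}^{3g}\ \sum_{\substack{j\le n\\ j\text{ in epoch }l-i}}K_\vartheta^{l,i}(x-X_j),\qquad\vartheta\in I_l .$$

The grids are nested and become finer as time passes. During epoch $l-i$, therefore, $F_l$ is determined by its $N_i+1$ values on the current grid. Passing to a finer grid is a linear operation with nonrandom coefficients.

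For $n$ in epoch $l$, set

$$f_n(x)=F_l(\vartheta_n,x)/n',$$

where $n'\ge(1-2^{-3g})n$ is the number of terms in the sum. This is a recursion of order at most

$$1+\sum_{i=0}^{3g}(N_i+1)\le17\cdot2^g .$$

By (3.18), its integrated squared bias is at most $QM_n^{-2\alpha}$. A fraction at most $C2^{-i}$ of its terms comes from epoch $l-i$. By (3.19), its integrated variance is thus at most

$$\frac{qM_n}{n'}\Big(1+C\sum_{i=0}^{3g}2^{-i}N_i^{-3}\Big)\le\frac{qM_n}n\,(1+C2^{-3g}).$$

Hence $\mathcal E_n\le(1+C2^{-3g})R_\infty$. The summands satisfy $\|K_{nj}\|=O(n^{r/2-1})$ and $\|\hat K_{nj}\|_\infty=O(n^{-1})$, so Lemma 2 gives the same bound for $\mathcal R$.

For $m\ge34$, take the largest $g$ with $17\cdot2^g\le m$. For smaller $m$, use $R_m\le R_1$. This completes the proof. ∎
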